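# A Quadratic Leave-one-out Spike for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The leave-one-out (LOO) loss of unregularized kernel regression spikes at the interpolation threshold. Bachmann, Hofmann and Lucchi (2022) bounded this spike from below by a quantity of order $n$, the sample size, assuming that the kernel matrix has Haar-distributed eigenvectors. We prove a lower bound of order $n^2$ with no assumption on the eigenvectors. It is non-asymptotic, holds in probability, and applies to every kernel and input distribution, provided the label is not a deterministic function of the input. The rate is optimal: in the Haar model with binary labels, the LOO loss divided by $n^2$ converges to a squared Cauchy variable. For arbitrary labels, including deterministic ones, we show that the LOO loss at the threshold typically exceeds the loss at a fresh test point by a factor of order at least $n$.

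## 1 Introduction

The test error of a model often peaks when the model is just large enough to fit its training data, a pattern known as double descent (Belkin et al., 2019). For kernel methods, and hence for networks in the kernel regime, the LOO loss is a convenient way to study this peak because it has a closed form.

Bachmann et al. (2022, Theorem 4.3) used this form to prove that the LOO loss peaks as well. They consider a kernel matrix of rank $n-1$ with Haar-distributed eigenvectors and obtain $L_{\mathrm{LOO}}\gtrapprox 2nA$ with $A\sim\Gamma(\frac12,1)$. This leaves open the true height of the spike. It also leaves open what happens for actual feature maps, whose eigenvectors are generally not Haar distributed.

We address both questions. Our contributions are the following:

- We prove that, with label noise, the spike has height at least of order $n^2$ for every kernel and input distribution. No moments, densities or independent coordinates are needed. For classification, a positive Bayes error suffices.
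- We find the exact limit law in the Haar model, and show that our bound has the optimal dependence on the sample size and on both noise parameters.
- With no assumption on the labels, we show that the LOO loss at the threshold is at least of order $n$ times the test loss and $n^3$ times the training loss.
- For Gaussian noise, we determine the smallest possible order at lower ranks: $n\log n$ at rank $n-2$, and $n/k$ at rank $n-k$ for $k\ge3$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 lists what remains open. Appendix A contains the proofs, which use the lemmas of Appendix B.

## 2 Related Work

Apart from Bachmann et al. (2022), the closest results are the distribution-free bounds of Mourtada (2022) and Holzmüller (2021). For $m$ non-degenerate features, $N$ training points and conditional label variance at least $\tau^2$, they bound the expected excess risk from below by $\tau^2\min(m,N)/(|m-N|+1)$. At the threshold this gives a bound of order $n$ on the mean of the LOO loss. That mean is already infinite for Gaussian features, so it does not describe the value one observes. Zhu and Lu (2026) study the tails of the population risk for designs with independent entries. Patil et al. (2021) prove consistency of LOO for ridge regression, in regimes that exclude the unregularized threshold.

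The spike is governed by the smallest coordinate of a unit null vector. For matrices with i.i.d. subgaussian entries, Nguyen and Vu (2016) show that this coordinate is at least $n^{-3/2}$ up to logarithms, with high probability. We need the opposite inequality, and prove it for arbitrary i.i.d. feature vectors.

Several of our tools are borrowed. Adding one sample and using exchangeability is the device behind Mourtada's bound. Representing the linear relations among vectors by a low-dimensional configuration is Gale duality, applied to random configurations by Frick et al. (2024) and Kabluchko (2026). Our planar counting lemma is an elementary relative of bounds on integer vectors with small pairwise determinants (Aougab and Gaster, 2020). We also use a Littlewood–Offord inequality, proved by the Fourier method of Esseen (1966), and a Riesz energy bound of the type in Kuijlaars and Saff (1998). We include proofs of the versions we need.

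## 3 Setting and Background

Let $n\ge2$ and let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\mathbb R^C$. All norms are Euclidean.

### 3.1 Kernel Learning

Let $K$ be a measurable positive semi-definite kernel, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. Both $K$ and $\mathcal D$ may depend on $n$. A random kernel that is independent of the sample, such as a random feature model, is covered by conditioning on it.

Write $\mathbf K=(K(x_i,x_j))_{i,j\le n}$, and let $\mathbf Y\in\mathbb R^{n\times C}$ collect the labels. A subscript $-i$ means that sample $i$ is removed. The unregularized predictor trained without sample $i$ is

$$\hat f^{-i}(x)=\mathbf Y_{-i}^\top\mathbf K_{-i}^\dagger\,(K(x_j,x))_{j\ne i}.$$

### 3.2 Leave-one-out Error

The LOO residuals and the LOO loss are

$$\Delta_i=y_i-\hat f^{-i}(x_i),\qquad L_{\mathrm{LOO}}=\frac1n\sum_{i=1}^n\|\Delta_i\|^2 .$$

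The null space of $\mathbf K$ consists of the *relations* among the features, that is, the vectors $a$ with $\sum_i a_i\phi(x_i)=0$. Let $\mathbf P$ be the orthogonal projection onto it.

**Definition 3.1.** For $1\le k<n$, let $\mathcal G_k$ be the event that $\operatorname{rank}\mathbf K=\operatorname{rank}\mathbf K_{-i}=n-k$ for all $i$. Equivalently, $\mathbf P$ has rank $k$ and all $P_{ii}>0$.

The event $\mathcal G_1$ is the interpolation threshold: the model can fit arbitrary labels on any $n-1$ of the inputs, but not on all $n$. If $\phi$ takes values in $\mathbb R^{n-k}$ and $\phi(x)$ gives zero mass to every linear hyperplane, then $\mathbb P(\mathcal G_k)=1$.

On $\mathcal G_k$ we have the classical formula (see Bachmann et al., 2022, Corollary 3.3)

$$\Delta_i=\frac1{P_{ii}}\sum_jP_{ij}y_j. \tag{1}$$

Indeed, least-squares residuals are obtained by applying $\mathbf P$ to the labels. Replacing $y_i$ by $y_i-\Delta_i$ makes $\hat f^{-i}$ a least-squares fit to all $n$ points, with zero residual at $x_i$. This gives (1).

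On $\mathcal G_1$ we have $\mathbf P=vv^\top$ for a unit vector $v$ with no zero coordinate, so

$$\Delta_i=\frac{\sum_jv_jy_j}{v_i},\qquad L_{\mathrm{LOO}}=\frac1n\Big\|\sum_jv_jy_j\Big\|^2\sum_i\frac1{v_i^2}. \tag{2}$$

## 4 The Height of the Spike

### 4.1 Noisy Labels

If the labels are given exactly by a function in $\mathcal H^C$, then (2) vanishes. Some condition on the labels is therefore necessary.

**Assumption 4.1.** Draw an input $x$ from $\mathcal D$ and two conditionally independent labels $y,y'$ for it. The numbers $\sigma,p>0$ satisfy $\mathbb P(\|y-y'\|\ge\sigma)\ge p$.

Such numbers exist whenever $y$ is not almost surely a function of $x$. For one-hot labels one can take $\sigma=\sqrt2$ and $p$ equal to the Bayes error, since class probabilities $\eta_c$ satisfy $1-\sum_c\eta_c^2\ge1-\max_c\eta_c$.

**Intuition.** Add one more sample. The $n+1$ feature vectors have a two-dimensional space of relations, which we encode by $n+1$ vectors $g_i$ in the plane. When sample $j$ is deleted, the null vector has coordinates proportional to $\det(g_i,g_j)$. Among $n+1$ directions in the plane, most have a neighbour within an angle of order $1/n$. This suggests that for most deletions, one coordinate is $n$ times smaller than many others. By exchangeability, the original sample is a typical deletion. Label noise contributes a further factor $\sqrt n$ to $\sum_jv_jy_j$. One residual then has size $n^{3/2}$, and it alone contributes $n^2$ to the loss.

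**Theorem 4.2.** *For every kernel, every distribution satisfying Assumption 4.1, every $n\ge2$ and every $\varepsilon>0$,*

$$\mathbb P\big(\mathcal G_1,\ L_{\mathrm{LOO}}\le\varepsilon\,\sigma^2p^3n^2\big)\le67\,\varepsilon^{1/3}+\frac{14}{\sqrt{pn}}.$$

We have not optimized the constants.

As an example, let $\phi$ be a random fully-connected network of any depth with output width $n-1$. Suppose that the activation is analytic and not a polynomial, that the weights have a joint Lebesgue density, and that $x$ is non-atomic. Holzmüller (2021, Theorem 10) shows that the feature matrix then has full rank almost surely for every sample size, so $\mathbb P(\mathcal G_1)=1$. For any fixed such distribution with noisy labels, Theorem 4.2 gives $L_{\mathrm{LOO}}/a_n\to\infty$ in probability for every positive sequence $a_n=o(n^2)$.

**Remark.** The event $\mathcal G_1$ cannot be weakened to $\operatorname{rank}\mathbf K=n-1$. Take $K(x,x')=\mathbf 1\{x=x'\}$, inputs uniform on $n^2$ points, and labels $\pm1$. Exactly one pair of inputs coincides with probability bounded away from zero, yet $L_{\mathrm{LOO}}\le4$ always.

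### 4.2 Sharpness

Under the Haar assumption, $v$ is uniform on the sphere and $\mathcal G_1$ holds almost surely. For fixed labels in $\{\pm1\}$, the law of (2) then does not depend on the labels. It equals the law obtained from $n-1$ standard Gaussian features and independent fair signs as labels. The setting of Bachmann et al. (2022, Theorem 4.3) is therefore, in distribution, a special case of Theorem 4.2. In this case we can identify the limit.

**Theorem 4.3.**

*(a) Let $\mathbf K$ have rank $n-1$ and Haar-distributed eigenvectors. Let the labels be deterministic and uniformly bounded, with $C$ fixed and $\mathbf Y^\top\mathbf Y/n\to\Sigma$. Then*

$$\frac{L_{\mathrm{LOO}}}{n^2}\xrightarrow{(d)}\frac{\|W\|^2}{Z^2},$$

*where $W\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,1)$ are independent. In particular, for labels in $\{\pm1\}$ and $t>0$,*

$$\mathbb P(L_{\mathrm{LOO}}\le tn^2)\to\tfrac2\pi\arctan\sqrt t .$$

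*(b) For all $n\ge2$, $\sigma>0$ and $0<p\le\frac12$, there are a kernel and a distribution satisfying Assumption 4.1 such that $\mathbb P(\mathcal G_1)=1$ and*

$$\mathbb P(L_{\mathrm{LOO}}>t\,\sigma^2p^3n^2)\le4t^{-1/3}\quad\text{for all }t>0.$$

Thus the scale $\sigma^2p^3n^2$ in Theorem 4.2 is optimal in all three parameters.

**Remark.** Bachmann et al. (2022) also assert almost sure divergence. This cannot follow from the Haar assumption alone. If the experiments for different $n$ are independent and the labels are $\pm1$, then almost surely $L_{\mathrm{LOO}}\le1$ for infinitely many $n$ (Appendix A.2). We therefore state divergence in probability.

### 4.3 Arbitrary Labels

The geometric part of the argument does not involve the labels, and it gives two comparisons that hold for all data. Let $\hat L$ be the mean squared training error of the least-squares fit to all $n$ points. Let $\ell_{\mathrm{test}}=\|\Delta_n\|^2$, which is the loss of a model trained on $n-1$ points at an independent test point.

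**Theorem 4.4.** *For every kernel, every distribution, every $n\ge2$ and every $\varepsilon>0$,*

$$\mathbb P\big(\mathcal G_1,\ L_{\mathrm{LOO}}<\varepsilon n\,\ell_{\mathrm{test}}\big)\le3\varepsilon^{1/4},$$

$$\mathbb P\big(\mathcal G_1,\ L_{\mathrm{LOO}}<\varepsilon n^3\hat L\big)\le10\varepsilon^{1/3}+\frac{10}n .$$

The LOO loss is an average of $n$ variables, each distributed as $\ell_{\mathrm{test}}$. At the threshold it nevertheless overstates their typical size by a factor of order at least $n$.

Since $\hat f^{-n}\in\mathcal H^C$ is independent of $(x_n,y_n)$, the first inequality immediately gives a linear rate with neither label noise nor the Haar assumption.

**Corollary 4.5.** *Suppose that $\mathbb P(\|y-f(x)\|<\gamma)\le\eta$ for every $f\in\mathcal H^C$. Then*

$$\mathbb P(\mathcal G_1,\ L_{\mathrm{LOO}}<\varepsilon\gamma^2n)\le\eta+3\varepsilon^{1/4}.$$

### 4.4 Function of the Rank

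Finally we describe the approach to the threshold from below.

**Theorem 4.6.** *Let $C=1$ and $y=f^*(x)+\tau\xi$, where $f^*$ is any measurable function, $\tau>0$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. For every kernel, every input distribution, $n\ge3$, $1\le k<n$ and $\varepsilon>0$,*

$$\mathbb P\big(\mathcal G_2,\ L_{\mathrm{LOO}}\le\varepsilon\tau^2n\log n\big)\le17\varepsilon^{1/4}+\frac2{\sqrt n},$$

$$\mathbb P\big(\mathcal G_k,\ L_{\mathrm{LOO}}\le\varepsilon\tau^2n/k\big)\le3\sqrt\varepsilon .$$

*For $n-k$ standard Gaussian features and $f^*=0$ these orders are attained: $L_{\mathrm{LOO}}=O_{\mathbb P}(\tau^2n\log n)$ if $k=2$, and $\mathbb EL_{\mathrm{LOO}}=\tau^2\frac{n-2}{k-2}$ if $k\ge3$.*

The new part is the rate $n\log n$. The bound $n/k$ is an in-probability form of the leverage argument of Mourtada (2022), and the Gaussian expectation is classical.

## 5 Conclusion

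With label noise, the LOO loss at the interpolation threshold is at least of order $n^2$ for every kernel, and the Haar model attains this order. The factor $n$ gained over earlier bounds comes from the largest residual, whose size is forced by i.i.d. sampling and planar geometry.

Two questions remain open. For deterministic labels outside the Haar model we prove only Theorem 4.4 and Corollary 4.5, and we do not know whether misspecification alone forces the order $n^2$. Also, Theorem 4.3(a) shows that the exponent $1/3$ of $\varepsilon$ in Theorem 4.2 cannot be raised above $1/2$, but we do not know its best value.

## References

- T. Aougab and J. Gaster. Curves on the torus intersecting at most $k$ times. arXiv:2008.08172, 2020.
- G. Bachmann, T. Hofmann and A. Lucchi. Generalization through the lens of leave-one-out error. *ICLR*, 2022.
- M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.
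- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1966.
- F. Frick, A. Newman and W. Pegden. Youden's demon is Sylvester's problem. arXiv:2407.02589, 2024.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- Z. Kabluchko. Random polyhedral cones I: Distributional results via Gale duality. arXiv:2602.08581, 2026.
- A. Kuijlaars and E. Saff. Asymptotics for minimal discrete energy on the sphere. *Trans. Amer. Math. Soc.*, 1998.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
- H. Nguyen and V. Vu. Normal vector of a random hyperplane. arXiv:1604.04897, 2016.
- P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.
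- Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547, 2026.

## A Omitted Proofs

The following notation is used in both appendices. On $\mathcal G_1$, put

$$\mu=\min_i|v_i|,\qquad R_i=|v_i|/\mu\ge1.$$

Draw one further independent sample, with index $n+1$. A superscript $(j)$ denotes a quantity computed from the $n$ samples other than $j$, keeping their original indices. Thus $(n+1)$ refers to the original sample.

For the value of $k$ under discussion, let $J\subseteq\{1,\dots,n+1\}$ be the set of $j$ for which $\mathcal G_k^{(j)}$ holds. When $k=1$, call a pair $\{i,j\}\subseteq J$ of distinct indices *$T$-close* if $R_i^{(j)}\le T$ and $R_j^{(i)}\le T$.

### A.1 Proof of Theorem 4.2

Give each sample a second label $y_i'$ as in Assumption 4.1, so that the triples $(x_i,y_i,y_i')$ are i.i.d. Call $i$ *marked* if $\|y_i-y_i'\|\ge\sigma$. On $\mathcal G_1$, let $Q$ be the largest integer $q\ge0$ such that at least $q$ marked indices satisfy $R_i\ge q$. With $M=pn$, Lemma B.3 gives

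$$\mathbb P(\mathcal G_1,\ Q<t)\le\frac{10(t+1)}M\qquad(t>0). \tag{3}$$

Let $s_i$ be independent fair signs, and swap $y_i$ with $y_i'$ when $s_i=-1$. This preserves the law of the triples and does not change $\mathcal G_1$, $v$ or $Q$. We may therefore compute the loss with the labels

$$\tfrac12(y_i+y_i')+\tfrac12s_i(y_i-y_i').$$

Condition on the triples and assume $\mathcal G_1$. Keeping only the largest residual in (2), we get

$$\sqrt{nL_{\mathrm{LOO}}}\ge\Big\|c+\sum_is_ia_i\Big\|,\qquad a_i=\frac{v_i(y_i-y_i')}{2\mu},$$

where $c$ does not depend on the signs. At least $Q$ of the vectors $a_i$ have norm at least $\sigma Q/2$.

The event $L_{\mathrm{LOO}}\le\varepsilon\sigma^2p^3n^2$ means $\sqrt{nL_{\mathrm{LOO}}}\le\sigma\sqrt\varepsilon M^{3/2}$. By Lemma B.4, its conditional probability is at most

$$\min\{1,(e/Q)^{1/2}\}+\min\{1,(t_0/Q)^{3/2}\},\qquad t_0=(4e\varepsilon)^{1/3}M. \tag{4}$$

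When $Q=0$, both minima are read as $1$.

We now average (4) over $\mathcal G_1$, using (3) and the identity

$$\min\{1,(u/Q)^\alpha\}=\int_u^\infty\alpha u^\alpha t^{-\alpha-1}\,\mathbf 1\{Q<t\}\,dt .$$

The second term of (4) contributes at most

$$\int_{t_0}^\infty\tfrac32t_0^{3/2}t^{-5/2}\,\frac{10(t+1)}M\,dt=\frac{30t_0+10}M\le67\varepsilon^{1/3}+\frac{10}M .$$

Since $10(t+1)\le14t$ for $t\ge e$, the first term contributes at most

$$\frac{\sqrt e}2\int_0^\infty t^{-3/2}\min\{1,14t/M\}\,dt=2\sqrt{\frac{14e}M}\le\frac{13}{\sqrt M}.$$

If $M\ge100$, then $10/M\le1/\sqrt M$ and the theorem follows. If $M<100$, the claimed bound exceeds one. ∎

### A.2 Proof of Theorem 4.3

Let $Z,Z_1,\dots,Z_n$ be independent standard Gaussians. The Laplace transform of the Lévy distribution, $\mathbb Ee^{-\lambda/Z^2}=e^{-\sqrt{2\lambda}}$, shows that for constants $w_i>0$,

$$\sum_i\frac{w_i^2}{Z_i^2}\overset{(d)}=\frac{(\sum_iw_i)^2}{Z^2}. \tag{5}$$

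**(a)** We may take $v$ proportional to $(Z_1,\dots,Z_n)$. By (2),

$$L_{\mathrm{LOO}}=\|U_n\|^2B_n,\qquad U_n=\frac1{\sqrt n}\sum_iZ_iy_i,\qquad B_n=\sum_iZ_i^{-2}.$$

By (5), $B_n/n^2$ has the law of $Z^{-2}$ for every $n$.

Fix $\theta\in\mathbb R^C$ and put $b_i=|Z_i|\langle\theta,y_i\rangle/\sqrt n$. Conditionally on all $|Z_i|$, the characteristic function of $U_n$ at $\theta$ is $\prod_i\cos b_i$. Since the labels are bounded, $\max_i|b_i|\to0$ in probability and $\sum_ib_i^2$ has variance $O(1/n)$. Its mean tends to $\theta^\top\Sigma\theta$. Hence $\prod_i\cos b_i\to e^{-\theta^\top\Sigma\theta/2}$ in probability, and in $L^1$ by boundedness.

As $B_n$ is a function of the $|Z_i|$, the joint characteristic function of $(U_n,B_n/n^2)$ converges to that of the independent pair $(W,Z^{-2})$. This proves the limit. For labels in $\{\pm1\}$ we have $\Sigma=1$, and $W/Z$ is standard Cauchy.

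**(b)** Let $w=1$ with probability $2p$, and $w=p$ otherwise. Let $\zeta\sim\mathcal N(0,I_{n-1})$ be independent of $w$, and set $x=(w,\zeta)$ and $\phi(x)=w\zeta$. If $w=1$, the label is $\pm\sigma/2$ with an independent fair sign. Otherwise it is $0$. Then Assumption 4.1 holds and $\mathbb P(\mathcal G_1)=1$.

The relation among $\zeta_1,\dots,\zeta_n$ has a uniformly distributed direction. We may thus take $v_i$ proportional to $Z_i/w_i$, with the $Z_i$ independent of all $w_i$ and $y_i$. Since $y_i/w_i=y_i$,

$$nL_{\mathrm{LOO}}=\Big(\sum_iy_iZ_i\Big)^2\sum_i\frac{w_i^2}{Z_i^2}.$$

Let $u>0$. By Markov's inequality, the first factor exceeds $u\sigma^2pn/2$ with probability at most $1/u$. For the second factor, use (5), the bound $\mathbb P(|Z|<z)\le z$, and $\mathbb E\sum_iw_i\le3pn$. It exceeds $(3upn)^2$ with probability at most $1/u$. Taking $u=(2t/9)^{1/3}$ gives the bound $2/u\le4t^{-1/3}$. ∎

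**Proof of the remark after Theorem 4.3.** For labels in $\{\pm1\}$, $U_n$ is standard Gaussian. Given $U_n$, each $Z_i$ is Gaussian with variance $1-1/n\ge\frac12$, so its density is at most $\pi^{-1/2}$. Therefore

$$\mathbb P(B_n>25n^2\mid U_n)\le\sum_i\mathbb E\big[\min\{1,(5nZ_i)^{-2}\}\mid U_n\big]\le\frac4{5\sqrt\pi}<\frac12 .$$

Thus $\mathbb P(L_{\mathrm{LOO}}\le1)\ge\frac12\mathbb P(|Z|\le\frac1{5n})$, which is not summable in $n$. The second Borel–Cantelli lemma applies. ∎

### A.3 Proof of Theorem 4.4

Put $T=\sqrt\varepsilon\,n$. On $\mathcal G_1$, equation (2) gives

$$nL_{\mathrm{LOO}}\ge\max_i\|\Delta_i\|^2=R_n^2\,\ell_{\mathrm{test}}.$$

The first event of the theorem is therefore contained in $E=\{n+1\in J,\ R_n^{(n+1)}\le T\}$. Let $E'=\{n\in J,\ R_{n+1}^{(n)}\le T\}$.

Given $x_1,\dots,x_{n-1}$, the events $E$ and $E'$ are independent and equally likely. By Jensen's inequality,

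$$\mathbb P(E)^2\le\mathbb P(E\cap E')=\mathbb P\big(\{n,n+1\}\text{ is }T\text{-close}\big).$$

By Lemma B.2, at most $4T(n+1)$ of the $\binom{n+1}2$ pairs are $T$-close. By exchangeability, the last probability is at most $8T/n=8\sqrt\varepsilon$. This proves the first inequality.

For the second, note that $\hat L=\frac1n\|\sum_jv_jy_j\|^2$, so $L_{\mathrm{LOO}}\ge\hat L/\mu^2$. Apply Lemma B.3 with every index marked. At least $Q$ coordinates satisfy $|v_i|\ge Q\mu$, so $1\ge Q^3\mu^2$ and $L_{\mathrm{LOO}}\ge Q^3\hat L$. The second event thus implies $Q<\varepsilon^{1/3}n$, and the lemma gives the bound. ∎

### A.4 Proof of Theorem 4.6

On $\mathcal G_k$, put $H=\sum_i1/P_{ii}$.

**Reduction to $H$.** Condition on the inputs. By (1), $\Delta_i$ is Gaussian with variance $\tau^2/P_{ii}$. For $\delta>0$, call $i$ *small* if $\Delta_i^2\le2\delta\tau^2/P_{ii}$. Whatever the mean of $\Delta_i$, this has probability at most $2\sqrt{\delta/\pi}$. If $nL_{\mathrm{LOO}}\le\delta\tau^2H$, then $\sum_{i\text{ small}}1/P_{ii}\ge H/2$. Markov's inequality gives

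$$\mathbb P\big(nL_{\mathrm{LOO}}\le\delta\tau^2H\mid x_1,\dots,x_n\big)\le4\sqrt{\delta/\pi}\le3\sqrt\delta. \tag{6}$$

Since $\sum_iP_{ii}=k$, we have $H\ge n^2/k$. This proves the bound for general $k$.

**Rank $n-2$.** Let $J'=\{j\in J:H^{(j)}\le\delta n^2\log n\}$ and $b=|J'|$. Suppose that $b>2\sqrt n$, and take the vectors $g_i\in\mathbb R^3$ of Lemma B.1. Their squared norms sum to $3$, so the set $I=\{i\in J':\|g_i\|^2\le6/b\}$ has size at least $b/2>\sqrt n$.

For distinct $i,j\in I$, let $\theta_{ij}$ be the angle between the lines spanned by $g_i$ and $g_j$. Then $0<P_{ii}^{(j)}\le\frac6b\sin^2\theta_{ij}$. By Lemma B.5,

$$|I|\,\delta n^2\log n\ge\sum_{j\in I}H^{(j)}\ge\frac b6\cdot\frac{|I|^2\log|I|}8\ge|I|\,\frac{b^2\log n}{192}.$$

Hence in all cases $b\le2\sqrt n+14\sqrt\delta\,n$. By exchangeability,

$$\mathbb P(\mathcal G_2,\ H\le\delta n^2\log n)=\frac{\mathbb Eb}{n+1}\le\frac2{\sqrt n}+14\sqrt\delta.$$

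Combining this with (6), both with $\delta=\sqrt\varepsilon$, proves the bound on $\mathcal G_2$.

**Gaussian features.** Here $\mathbf P$ is a uniformly random projection of rank $k$, so $P_{ii}\sim\operatorname{Beta}(\frac k2,\frac{n-k}2)$. Also $\mathbb E[L_{\mathrm{LOO}}\mid\mathbf P]=\tau^2H/n$. For $k\ge3$, the claim follows from $\mathbb EP_{ii}^{-1}=\frac{n-2}{k-2}$.

For $k=2$ and $n\ge4$ we have $\mathbb P(P_{ii}\le u)\le nu/2$. Therefore

$$\mathbb P\big(\max_iP_{ii}^{-1}>n^3\big)\le\frac1{2n},\qquad\mathbb E\min\{P_{ii}^{-1},n^3\}\le1+\tfrac32n\log n.$$

Markov's inequality gives $H=O_{\mathbb P}(n^2\log n)$, and then $L_{\mathrm{LOO}}=O_{\mathbb P}(\tau^2n\log n)$. ∎

## B Additional Lemmas

The first two lemmas are deterministic.

**Lemma B.1.** *Suppose that $|J|\ge2$. There are $g_1,\dots,g_{n+1}\in\mathbb R^{k+1}$ with $\sum_i\|g_i\|^2=k+1$ such that, for every $j\in J$, we have $g_j\ne0$ and*

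$$P_{ii}^{(j)}=\operatorname{dist}(g_i,\mathbb Rg_j)^2\qquad(i\ne j).$$

*In particular, if $k=1$, then $|v_i^{(j)}|=|\det(g_i,g_j)|/\|g_j\|$.*

*Proof.* Take distinct $j,j'\in J$. The features with indices outside $\{j,j'\}$ span a space of dimension $n-k$. This space contains $\phi(x_{j'})$ because $j\in J$, and it contains $\phi(x_j)$ because $j'\in J$. The relations among all $n+1$ features therefore form a space of dimension $k+1$.

Let the columns of $G\in\mathbb R^{(n+1)\times(k+1)}$ be an orthonormal basis of that space, and let $g_i$ be the rows of $G$. The relations that do not involve sample $j$ are the vectors $Gu$ with $u\perp g_j$. For $j\in J$ they form a space of dimension $k$, so $g_j\neq0$. The orthogonal projection onto them is $G\Pi_jG^\top$, where $\Pi_j$ projects onto $g_j^\perp$. Its $i$-th diagonal entry is $\|\Pi_jg_i\|^2$. ∎

**Lemma B.2.** *Let $k=1$ and $T>0$. Every set $I\subseteq J$ contains at most $4T|I|$ pairs that are $T$-close.*

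*Proof.* We may assume $|I|\ge2$. Take $g_i\in\mathbb R^2$ from Lemma B.1. For $j\in J$, put

$$m_j=\min_{l\ne j}|\det(g_l,g_j)|>0,\qquad h_j=g_j/\sqrt{m_j},$$

where $l$ ranges over $\{1,\dots,n+1\}\setminus\{j\}$. Then $R_i^{(j)}=|\det(g_i,g_j)|/m_j$. For distinct $i,j\in J$, it follows that

$$\det(h_i,h_j)^2=R_i^{(j)}R_j^{(i)}\ge1. \tag{7}$$

In particular, a $T$-close pair has $|\det(h_i,h_j)|\le T$.

Fix $j\in I$ and consider

$$I_j=\{i\in I:\ \|h_i\|\le\|h_j\|,\ |\det(h_i,h_j)|\le T\},$$

which contains $j$. The points $\pm h_i$, $i\in I_j$, lie in the rectangle centred at the origin with half-side $\|h_j\|$ along $h_j$ and half-side $T/\|h_j\|$ perpendicular to it. This rectangle has area $4T$.

Suppose that $|I_j|\ge2$. By (7), the $2|I_j|$ points $\pm h_i$ have distinct directions. List them in angular order. Consecutive points have different indices and form an angle less than $\pi$. With the origin they span a triangle, whose area is at least $\frac12$ by (7). These $2|I_j|$ triangles lie in the rectangle and have disjoint interiors, so $|I_j|\le4T$.

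In all cases, then, $|I_j\setminus\{j\}|\le4T$. Every $T$-close pair can be written as $\{i,j\}$ with $\|h_i\|\le\|h_j\|$, and then $i\in I_j\setminus\{j\}$. Summing over $j$ proves the lemma. ∎

**Lemma B.3.** *Let $(x_i,\chi_i)$ be i.i.d., with $\chi_i\in\{0,1\}$ and $\mathbb P(\chi_i=1)\ge p$. Call $i$ marked if $\chi_i=1$. On $\mathcal G_1$, let $Q$ be the largest integer $q\ge0$ such that at least $q$ marked indices $i\le n$ satisfy $R_i\ge q$. Then, for every $t>0$,*

$$\mathbb P(\mathcal G_1,\ Q<t)\le\frac{10(t+1)}{pn}.$$

*Proof.* Let $q=\lceil t\rceil$, so that $Q<t$ if and only if $Q<q$. Add an independent pair $(x_{n+1},\chi_{n+1})$ and set

$$I=\{j\in J:\ \chi_j=1,\ Q^{(j)}<q\},\qquad b=|I|.$$

All elements of $I$ are marked. So for each $j\in I$, at most $q-1$ indices $i\in I\setminus\{j\}$ satisfy $R_i^{(j)}\ge q$. Hence at most $(q-1)b$ pairs in $I$ fail to be $q$-close. Lemma B.2 gives

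$$\binom b2\le(q-1)b+4qb,$$

so $b\le10q$.

By exchangeability, and because $\chi_{n+1}$ is independent of the first $n$ pairs,

$$10q\ge\mathbb Eb=(n+1)\,\mathbb P(\chi_{n+1}=1)\,\mathbb P(\mathcal G_1,\ Q<q).$$

The claim follows from $q\le t+1$. ∎

**Lemma B.4.** *Let $c,a_1,\dots,a_n\in\mathbb R^C$, and suppose that at least $q\ge1$ of the $a_i$ have norm at least $a>0$. For independent fair signs $s_i$ and $r>0$,*

$$\mathbb P\Big(\Big\|c+\sum_is_ia_i\Big\|\le r\Big)\le\sqrt{\frac eq}\,\Big(1+\frac ra\Big).$$

*Proof.* Reorder so that $\|a_i\|\ge a$ for $i\le q$, and let $\theta\sim\mathcal N(0,I_C)$. For any vector $S$,

$$\mathbf 1\{\|S\|\le r\}\le\sqrt e\,e^{-\|S\|^2/(2r^2)}=\sqrt e\;\mathbb E_\theta\, e^{\mathrm i\langle\theta,S\rangle/r}.$$

Average over the signs and apply Hölder's inequality. The probability is then at most

$$\sqrt e\;\mathbb E\prod_{i\le q}\big|\cos(\langle\theta,a_i\rangle/r)\big|\le\sqrt e\,\sup_{\lambda\ge a/r}\mathbb E|\cos(\lambda Z)|^q,$$

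where $Z$ is standard Gaussian.

The density $\rho$ of $\lambda Z$ is unimodal, so $\sum_{l\in\mathbb Z}\rho(u+l\pi)\le\rho(0)+1/\pi$ for every $u$. Also $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. Therefore

$$\mathbb E|\cos(\lambda Z)|^q\le\Big(\frac1{\lambda\sqrt{2\pi}}+\frac1\pi\Big)\sqrt{\frac{2\pi}q}\le\frac{1+1/\lambda}{\sqrt q}.\qquad∎$$

**Lemma B.5.** *For $N\ge2$ distinct lines through the origin of $\mathbb R^3$, with pairwise angles $\theta_{ij}\in(0,\pi/2]$,*

$$\sum_j\sum_{i\ne j}\frac1{\sin^2\theta_{ij}}\ge\frac{N^2\log N}8.$$

*Proof.* The angle is a metric on the set of lines. Under the uniform probability measure, an open ball of radius $r\le\pi/2$ has measure $1-\cos r$.

For $1\le s<N$, let $\theta_j(s)$ be the $s$-th smallest of the angles $\theta_{ij}$, $i\ne j$. Place an open ball of radius $\theta_j(s)/2$ around line $j$. No point lies in $s+1$ of these balls. Otherwise the centre $j$ of the largest of them would have $s$ other lines at angle strictly less than $\theta_j(s)$.

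Since $1-\cos(\theta/2)\ge\frac18\sin^2\theta$, it follows that $\sum_j\sin^2\theta_j(s)\le8s$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac1{\sin^2\theta_j(s)}\ge\frac{N^2}{8s}.$$

Summing over $s$ and using $\sum_{s<N}1/s\ge\log N$ completes the proof. ∎
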